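# Inconsistent Feasibility Problems: Optimal Relaxation Can Make Parallel Projections Arbitrarily Slow

Claude

*Autonomous unpublished manuscript*

***Abstract*—The parallel projection method for least-squares feasibility problems is usually overrelaxed, one reason being that the step which lands closest to a solution is always an overrelaxation. We show that this locally optimal step can turn linear convergence into arbitrarily slow convergence. Given any positive sequence tending to zero, we construct two disjoint closed convex sets in $\mathbb R^8$ whose equally weighted least-squares solution is unique. From every initial point, the unrelaxed method converges linearly with asymptotic factor at most $1/2$. From almost every initial point, the error of the optimally relaxed method eventually stays above the given sequence. The same happens for exact line search, for the Armijo rule proposed by Combettes, and for almost every constant relaxation in $]1,2[$. We also prove that no consistent problem behaves in this way.**

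## I. Introduction

Let $(S_i)_{1\le i\le m}$ be nonempty closed convex sets in a real Hilbert space $\Xi$, each representing a constraint on a signal. When the constraints conflict, a standard compromise is a minimizer of the proximity function

$$\Phi(a)=\frac12\sum_{i=1}^m w_i\,d(a,S_i)^2, \tag{1}$$

where the weights are positive and sum to one (see the survey [6]). Let $G$ be the set of minimizers and $P_i$ the projector onto $S_i$. Using Pierra's product space [12], Combettes [7] studied the parallel projection method (PPM)

$$a_{n+1}=a_n+\lambda_n\Big(\sum_{i=1}^m w_iP_i(a_n)-a_n\Big)=a_n-\lambda_n\nabla\Phi(a_n). \tag{2}$$

By [7, Theorem 4], the iterates converge weakly to a point of $G$ if one of the sets is bounded and

$$(\lambda_n)_{n\ge0}\subset[\varepsilon,2-\varepsilon]\quad\text{for some }\varepsilon\in\,]0,1[. \tag{3}$$

To guide the choice of relaxations, [7] computes the value that brings $a_{n+1}$ closest to a solution $a^*$,

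$$\lambda_n^*=\frac{\langle\nabla\Phi(a_n)\mid a_n-a^*\rangle}{\|\nabla\Phi(a_n)\|^2}, \tag{4}$$

and proves that $\lambda_n^*\ge1$. That paper cautions that stepwise optimality need not accelerate the whole sequence, reports that it did so for PPM, and recommends an overrelaxing Armijo rule. We ask how much of this observation can be made into a theorem.

For linear problems the answer is favorable. The step (4) is then the acceleration of Gearhart and Koshy [9] (see also [14]). Bauschke, Deutsch, Hundal, and Park [3] proved that it is at least as fast as the unrelaxed iteration for self-adjoint, nonnegative, nonexpansive operators, a class that contains the averages of projectors onto subspaces. They also showed that the comparison can fail for nonsymmetric products of projectors.

For nonlinear problems, it is easy to make overrelaxation harmful from particular initial points. If $\Phi$ is steep on one side of its minimizer and very flat on the other, an overshoot is costly. In such an example, however, the unrelaxed method is also slow whenever it starts on the flat side. Arbitrarily slow convergence of projection methods is known [2], and so are convergence failures of exact line search on smooth convex functions [5]. We know of no earlier problem on which the unrelaxed method is linearly convergent from every point while these accelerated versions are arbitrarily slow from almost every point.

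We construct such a problem with two sets in $\mathbb R^8$ (Theorem 1). On it, the optimal step, exact line search, the Armijo rule of [7], and almost every constant overrelaxation are as slow as the general convergence bounds permit. The construction needs inconsistency (Proposition 2). It uses faces at infinitely many scales, a device that Cominetti, Roshchina, and Williamson [8] employed for a different question about cyclic projections.

Section II gives the general bounds and a three-dimensional building block. Section III studies overrelaxed iterations on a product of two blocks. The main theorem is proved in Section IV, and Section V concludes.

## II. Theory

The results of this section are proved in the Appendix.

### A. Notations and Assumptions

We assume $G\ne\emptyset$ and write $T=\sum_iw_iP_i$, $\Delta=\Phi-\min\Phi$, and $g_n=\nabla\Phi(a_n)$. The function $\Phi$ is convex, and its gradient $I-T$ is $1$-Lipschitz. We use two standard consequences [11, Theorem 2.1.5]. If $g=\nabla\Phi(a)$, then

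$$(\forall b\in\Xi)\quad \Phi(b)\le\Phi(a)+\langle g\mid b-a\rangle+\tfrac12\|b-a\|^2, \tag{5}$$

$$(\forall b\in G)\quad \tfrac12\|g\|^2\le\Delta(a)\le\langle g\mid a-b\rangle-\tfrac12\|g\|^2\le\tfrac12\|a-b\|^2. \tag{6}$$

### B. Relaxation Rules

We consider four rules for (2). Under each, the sequence stays constant once $g_n=0$.

- **Rule O.** The relaxation is the optimal value (4), for a fixed $a^*\in G$.
- **Rule L.** The relaxation is the smallest minimizer of $\lambda\mapsto\Phi(a_n-\lambda g_n)$ on $[0,+\infty[$. We use this rule only when $\Phi$ is coercive.
- **Rule A.** The relaxation is the largest number $\lambda=1.999\,(0.75)^j$, $j\in\mathbb N$, such that
$$\Phi(a_n)-\Phi(a_n-\lambda g_n)\ge\lambda\|g_n\|^2/2. \tag{7}$$
- **Rule C.** The relaxation is a constant $\lambda\in\,]1,2[$.

Rule A is the implementation in [7, Section IV-B-5], run without its stopping test. By (5), every $\lambda\in\,]0,1]$ satisfies (7). Hence only the four trial values with $j\le3$ occur, and only the last of these is below $1$.

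*Proposition 1:*

i) Under rule O, the step lengths $\ell_n=\|a_{n+1}-a_n\|$ satisfy
$$\|a_{n+1}-a^*\|^2=\|a_n-a^*\|^2-\ell_n^2,\qquad \Delta(a_n)\le\ell_n^2/2. \tag{8}$$
Moreover, $\sum_n\Delta(a_n)\le\|a_0-a^*\|^2/2$, and $(a_n)$ converges weakly to a point of $G$.

ii) Suppose that $\Xi$ is finite dimensional and one of the sets is bounded. Under each of the four rules, $d(a_n,G)\to0$ and $\min_{k\le n}\Delta(a_k)=o(1/n)$. Under L, A, and C, the sequence $(\Delta(a_n))$ is nonincreasing. □

### C. Consistent Problems

*Proposition 2:* Let $a^*\in\bigcap_iS_i$ and $q\in[0,1[$. Suppose that $\liminf_n\|T^na_0-a^*\|^{1/n}\le q$ for a dense set of points $a_0$. Then

$$(\forall a\in\Xi)\quad\Phi(a)\ge\tfrac12(1-q)^2\|a-a^*\|^2,$$

and all four rules converge linearly from every initial point. □

### D. Blocks

Points of $\mathbb R^3$ are written $\xi=(z,\zeta)$, with $z=(x,y)$. Let $e_k\in\mathbb R^2$ be the unit vector with polar angle $0^\circ$, $60^\circ$, or $120^\circ$ according as $k\equiv0$, $1$, or $2$. All congruences are modulo $3$.

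A *block* is specified by lengths $r_k$ and slopes $\sigma_k$, indexed by $\mathbb N$ or by $\{0,\dots,K\}$ with $K\equiv0$, such that

$$0<r_0\le\rho,\qquad 0<\sigma_k\le10^{-k-1}r_k,\qquad 0<r_{k+1}\le10^{-k-1}\sigma_k. \tag{9}$$

Here $\rho\le1/10$ is an absolute constant, fixed in the proof of Proposition 5. In a finite block we also allow $\sigma_K=0$, and then call the block *flat*. Note that $\sum_{j\ge k}r_j\le2r_k$.

The sets of the block are the compact convex sets

$$\begin{aligned}Z_1&=\Big\{(0,1)+\sum_k\tau_k(e_k,\sigma_k)\ \Big|\ 0\le\tau_k\le r_k\Big\},\\ Z_2&=\Big\{(0,-1)+\sum_{k\equiv0}\tau_k(e_k,-\sigma_k)\ \Big|\ 0\le\tau_k\le r_k\Big\}.\end{aligned} \tag{10}$$

Their proximity function for equal weights is $\Psi=(d(\cdot,Z_1)^2+d(\cdot,Z_2)^2)/4$.

Each index $k\equiv0$ creates a nearly level valley of $\Psi$ along the positive $x$ axis. The next two indices occur in $Z_1$ only. Their role is to turn underrelaxed iterates through $120^\circ$, away from the following valley.

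*Proposition 3:* The minimum of $\Psi$ is $1/2$. It is attained exactly on $[0,r_K]\times\{(0,0)\}$ if the block is flat, and only at $0$ otherwise.

For a finite block, set $r=r_K$ and $\sigma=\sigma_K$, and let $\|z\|<4r$ and $|\zeta|<1/2$. Then

$$\Psi(\xi)=\begin{cases}\frac12\big(1+d(x,[0,r])^2+y^2+\zeta^2\big),&\text{if }\sigma=0,\\[4pt] \dfrac{(1+\sigma x)^2+\zeta^2}{2(1+\sigma^2)}+\dfrac{y^2}2,&\text{if }2\sigma\le x\le r.\end{cases} \tag{11}$$

□

### E. Underrelaxed Iterations

*Proposition 4:* Consider an infinite block, and let $T$ be the average of its two projectors. For every $\xi_0\in\mathbb R^3$, every $\varepsilon\in\,]0,1[$, and all relaxations in $[\varepsilon,1]$, the PPM iterates satisfy

$$\|T\xi_n\|\le\big(\tfrac12+o(1)\big)\|\xi_n\|.$$

□

Only (9) is required here. We are therefore free to make each successive length and slope as small as the lower bounds demand.

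## III. Construction in a Product Space

We use two blocks, so that one can hold an overrelaxed sequence in a valley while the other lets it pass to a new scale. A tilde marks the second block. In $\Xi=\mathbb R^8$, with points $a=(\xi,\tilde\xi,s,t)$, take equal weights and

$$S_1=Z_1\times\tilde Z_1\times\{0\}\times\mathbb R,\qquad S_2=Z_2\times\tilde Z_2\times\{0\}\times\{0\}. \tag{12}$$

These sets are disjoint, $S_2$ is compact, and

$$\Phi(a)=\Psi(\xi)+\tilde\Psi(\tilde\xi)+s^2/2+t^2/4. \tag{13}$$

For every choice of blocks, $\min\Phi=1$ and $0\in G$. Rule O always uses $a^*=0$. We call the problem *finite* if both blocks are finite. The distance between two problems is the largest Hausdorff distance between their corresponding block sets.

Fix a probability measure on $\mathbb R^8\times\,]1,2[$ with the same null sets as Lebesgue measure. Each $\omega=(a_0,\lambda)$ generates four sequences, one per rule, whose terms are Borel functions of $\omega$. A condition is said to hold at $\omega$ if it holds for all four.

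Call a subset of $\mathbb R^8$ *thin* if it is semialgebraic of dimension at most $7$. Thin sets are null. Semialgebraic maps do not increase dimension, and they decrease it by at most $d$ if their fibers have dimension at most $d$ [4].

*Proposition 5:* Consider a finite problem.

i) Given a thin set $E$, almost surely no iterate belongs to $E$.

ii) Consider finitely many strict inequalities between continuous functions of finitely many iterates and their $\Phi$ values. If they hold together with probability greater than $p$, then they do so for every sufficiently close problem. □

*Proof:* The block sets are polytopes. Hence $\Xi$ is a finite union of polyhedral cells, on each of which

$$\nabla\Phi(a)=Ha+b,\qquad H=H_0\oplus\tilde H_0\oplus1\oplus\tfrac12,$$

and the last two entries of $b$ vanish. Here $H_0=I-(\Pi_1+\Pi_2)/2$, where $\Pi_i$ projects onto the span of some of the generators of $Z_i$ in (10). The matrix $\tilde H_0$ has the same form.

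Up to an error $O(\rho)$ in its projector, each such span is $\{0\}$, a line $\mathbb R(e_k,0)$, the vertical plane through that line, the horizontal plane, or $\mathbb R^3$. The average of two projectors of these types has eigenvalues in $\{0,\frac14,\frac12,\frac34,1\}$. None of these numbers is the reciprocal of a trial value of rule A. We fix $\rho$ so small that $I-\lambda H$ is always invertible for the four trial values.

i) By induction, it suffices to show that the one-step map $a\mapsto a^+$, which is semialgebraic, pulls thin sets back to thin sets. For rule A this follows from $a^+=(I-\lambda H)a-\lambda b$. The same argument covers rule C for all but finitely many $\lambda$.

For rules O and L, discard the thin set $G$. The relaxation then satisfies $\langle\nabla\Phi(a)\mid F(a^+)\rangle=0$, with $F=I$ or $F=\nabla\Phi$, respectively. For a fixed value of $\lambda$, this equation has the form

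$$f(\xi,\tilde\xi)+(1-\lambda)s^2+\kappa(1-\lambda/2)t^2=0,$$

where $\kappa=1/2$ or $1/4$. It defines a thin set. We may therefore discard, in each cell, the points at which $I-\lambda H$ is singular.

At the remaining points, $a=(I-\lambda H)^{-1}(a^++\lambda b)$, and the equation becomes

$$\sum_h\frac{c_h(a^+)}{1-\lambda h}=0,\qquad c_h(a^+)=\langle Q_h(Ha^++b)\mid F(a^+)\rangle. \tag{14}$$

The sum is over the distinct eigenvalues of $H$, with eigenprojectors $Q_h$. For a given $a^+$, equation (14) has finitely many solutions $\lambda$ unless all the $c_h$ vanish.

Both $c_1-(s^+)^2$ and $c_{1/2}-\kappa(t^+)^2$ depend only on $(\xi^+,\tilde\xi^+)$. The points where all the $c_h$ vanish thus form a set of dimension at most $6$. Consequently, the pairs $(a^+,\lambda)$ that solve (14) with $a^+$ in a thin set form a set of dimension at most $7$. So do the points $a$ that they determine.

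ii) The points at which (7) is an equality for a trial value form a thin set. Indeed, the difference of the two sides is quadratic in $s$, with leading coefficient $\lambda(1-\lambda)/2\ne0$. By i), the iterates almost surely avoid these points and the hyperplane $t=0$.

At any other point, the gradient is nonzero, the function minimized by rule L is strongly convex, and the choice made by rule A is stable under perturbations. Since $\Phi$ and $\nabla\Phi$ depend continuously on the point and the problem, so does the next iterate. Thus, along any sequence of problems tending to the given one, each iterate converges almost surely. Fatou's lemma gives the assertion. ◇

From now on, $r$ and $\tilde r$ denote the last lengths of the two blocks when these are finite. The next result shows that overshooting puts the iterates into both valleys.

*Proposition 6:* Suppose that both blocks are flat. Almost surely, $s_nt_n\ne0$ for all $n$, the sequences $(x_n)$ and $(\tilde x_n)$ are eventually constant with values in $]0,r[$ and $]0,\tilde r[$, and the other coordinates tend to zero. □

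*Proof:* By Proposition 5, we may assume that $st\,x(x-r)\tilde x(\tilde x-\tilde r)$ never vanishes along the sequence. By Proposition 1, $d(a_n,G)\to0$. Write $a-P_G(a)=(v,t)$ with $v\in\mathbb R^7$. Near $G$, (11) gives

$$\Delta(a)=\|v\|^2/2+t^2/4,\qquad\nabla\Phi(a)=(v,t/2).$$

We claim that the step lengths tend to zero and that $\lambda_n>1$ infinitely often. This is clear for rule C.

For rule O, the step lengths tend to zero by (8). Since $0\in G$, for large $n$ we have $\langle g_n\mid a_n\rangle\ge\|v_n\|^2+t_n^2/2>\|g_n\|^2$. Hence $\lambda_n>1$.

For rule L and large $n$, consider the two terms of $\Delta(a_n-\lambda g_n)$ on $[0,2]$. The first is convex and minimal at $\lambda=1$. The second is strongly convex and minimal at $\lambda=2$. Hence $1<\lambda_n\le2$.

For rule A, the steps tend to zero because $\lambda_n<2$. Suppose that $\lambda_n<1$ for all large $n$. Then $v_{n+1}=(1-\lambda_n)v_n$ and $t_{n+1}=(1-\lambda_n/2)t_n$, so $v_n=o(t_n)$. At $\lambda=1.999$, the left side of (7) then exceeds the right side by $\lambda(1-\lambda/2)t_n^2/8+o(t_n^2)$. This trial value is eventually accepted, a contradiction.

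Now let $n$ be large. If $x_n\notin[0,r]$ and $\lambda_n>1$, the step carries $x_n$ past the nearest endpoint. Being shorter than $r$, it ends in $]0,r[$. From then on $\partial\Phi/\partial x$ vanishes at the iterates. The same argument applies to $\tilde x_n$. ◇

Let $\hat a$ denote $a$ with its coordinate $\tilde x$ replaced by zero.

*Proposition 7:* Suppose that the second block is flat. There is a number $\beta>0$, independent of the first block, with the following property. If $0<\tilde x_N<\tilde r$ and $\|\hat a_N\|^2<2\beta$, then $\tilde x_n=\tilde x_N$ for all $n\ge N$, under each rule. For rules L, A, and C, the second condition can be weakened to $\Delta(a_N)<\beta$. □

*Proof:* By coercivity of $\tilde\Psi$ and Proposition 3, we can choose $\beta$ so that $\partial\tilde\Psi/\partial\tilde x=0$ wherever $\tilde\Psi<1/2+\beta$ and $0<\tilde x<\tilde r$. Thus $\tilde x_n$ does not change as long as $\Delta(a_n)<\beta$.

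When $0<\tilde x<\tilde r$, we have $a-\hat a\in G$, so $\Delta(a)\le\|\hat a\|^2/2$ by (6). Under L, A, and C, $\Delta(a_n)$ does not increase. Under O, $\|a_n\|$ does not increase, and hence neither does $\|\hat a_n\|$ while $\tilde x_n$ is unchanged. Induction completes the proof. ◇

We next tilt one of the two valleys. Write $u=(y,\zeta,\tilde y,\tilde\zeta,s,t)$.

*Proposition 8:* Start with two flat blocks, and fix $\gamma>0$ such that $5\gamma<\min\{r,\tilde r\}$ and $49\gamma^2<2\beta$. Let $\eta\in\,]0,1[$ and $c=\eta^5/256$. Replace the last slope of the first block by $\sigma>0$. For all sufficiently small $\sigma$, and under each rule, the conditions

$$\eta<x_N<r,\quad\eta<\tilde x_N<\tilde r,\quad\|u_N\|<\gamma,\quad|s_N|>\eta,\quad|t_N|>\eta \tag{15}$$

imply the following.

i) $\tilde x_n=\tilde x_N$ for all $n\ge N$.

ii) $x_n\ge x_N/2$ and $\Delta(a_n)\ge\sigma\eta/4$ for $N\le n\le N+c/\sigma$. □

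*Proof:* By (11), on the open set

$$U=\{2\sigma<x<r,\ \ 0<\tilde x<\tilde r,\ \ \|u\|<\min\{r,\tilde r\}\}$$

the function $\Delta$ coincides with the quadratic

$$Q(a)=\frac{(1+\sigma x)^2}{2(1+\sigma^2)}-\frac12+\frac12\sum_{i=1}^6\alpha_iu_i^2 .$$

Here $\alpha_i\in[1/2,1]$, $\alpha_5=1$, and $\alpha_6=1/2$. For $2\sigma\le x\le r$,

$$\frac{\sigma x}2+\frac{\|u\|^2}4\le Q(a)\le2\sigma+\frac{\|u\|^2}2,\qquad0<\frac{\partial Q}{\partial x}\le2\sigma. \tag{16}$$

For small $\sigma$, we have $a_N\in U$ and $\Delta(a_N)\le\gamma^2<\beta$.

i) Proposition 7 settles rules L, A, and C. For rule O, write $\nabla Q(a)=Ha+b$. If $a_n$ and $a_{n+1}$ are in $U$, then $\langle g_n\mid a_{n+1}\rangle=0$ and $\langle Ha_{n+1}\mid b\rangle\ge0$. Therefore

$$\ell_{n+1}\|g_{n+1}\|=\langle g_{n+1}-g_n\mid a_{n+1}\rangle=\langle a_{n+1}-a_n\mid Ha_{n+1}\rangle\le\ell_n\|g_{n+1}\|.$$

Since $\|g_N\|>\eta$, we also have $\ell_N\le\gamma+2\sigma/\eta\le2\gamma$. Thus $\ell_n\le2\gamma$ until the sequence leaves $U$. For these indices, (8) and (16) give $\|u_n\|\le3\gamma$, and hence $\|u_{n+1}\|\le5\gamma$.

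Steps taken from $U$ decrease $x$ and leave $\tilde x$ unchanged. At the first iterate outside $U$ we therefore have $-2\gamma\le x\le2\sigma$ and $\|\hat a\|\le7\gamma$. Proposition 7 applies from then on.

ii) Set $\Lambda=64/\eta^4$, so that $c=\eta/(4\Lambda)$. Assume inductively that $a_N,\dots,a_n$ are in $U$, that $x_n\ge x_N/2$, and that $n+1\le N+c/\sigma$. For the moment, compute the step of rule L from $Q$.

We first show that $\lambda_n\le\Lambda$. This is clear for A and C. For O and L we use a variance inequality of Akaike [1]. Suppose that numbers $\alpha_i$ have mean $\mu$ and standard deviation $D>0$ under a probability vector $\pi$. Under the probability vector $\pi_i'=\pi_i(\alpha_i-\mu)^2/D^2$, their standard deviation is at least $D$. Indeed, for every real $\nu$, the Cauchy–Schwarz inequality gives

$$\sum_i\pi_i'(\alpha_i-\nu)^2\ge D^{-2}\Big(\sum_i\pi_i(\alpha_i-\mu)(\alpha_i-\nu)\Big)^2=D^2. \tag{17}$$

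Give the coordinate $x$ the index $0$, and make the following choices.

- For L, let $\alpha_0=\sigma^2/(1+\sigma^2)$, and take $\pi$ proportional to the squared components of the gradient.
- For O, let $\alpha_0=x^{-1}\partial Q/\partial x=\sigma(1/x+\sigma)/(1+\sigma^2)$, and take $\pi$ proportional to $(\alpha_0x^2,\alpha_1u_1^2,\dots,\alpha_6u_6^2)$.

In both cases the $\alpha_i$ lie in $[0,1]$ and have mean $1/\lambda_n$, so $D_n^2\le1/\lambda_n$. At time $N$ the normalizing sum is at most $1$. Hence $\pi_5\ge\eta^2$ and $\pi_6\ge\eta^2/4$, which gives $D_N^2\ge\pi_5\pi_6/4\ge\eta^4/16$.

Under L, one step replaces $\pi$ by $\pi'$. Hence $D_n\ge D_N$.

Under O, one step replaces $\pi$ by $\pi'$ and also increases $\alpha_0$ to some $\alpha_0^+$. The weight of index $0$ is multiplied by $\alpha_0^+/\alpha_0$ before renormalization. Each new probability is thus at least $(\alpha_0/\alpha_0^+)\pi'_i$. Moving one of the numbers changes the standard deviation by at most the size of the move. Therefore

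$$D^+\ge(\alpha_0/\alpha_0^+)^{1/2}D-(\alpha_0^+-\alpha_0).$$

Between times $N$ and $n$, the number $\alpha_0$ at most doubles and stays below $4\sigma/\eta$. Hence $D_n\ge D_N/\sqrt2-4\sigma/\eta\ge\eta^2/8$ for small $\sigma$.

This proves $\lambda_n\le\Lambda$, and the same bound holds at the earlier steps. By (16),

$$x_{n+1}\ge x_N-2\sigma\Lambda(n+1-N)\ge x_N/2>2\sigma.$$

Moreover, $\|u_{n+1}\|\le5\gamma$. For O this was shown in i). For L it follows from $Q(a_{n+1})\le\gamma^2$ and (16). For A and C it follows from $|1-\lambda_n\alpha_i|\le1$.

Thus $a_{n+1}\in U$. For rule L, this point is a strict local minimizer of the convex function $\Phi$ on the search line, so it is the true next iterate. The induction is complete, and (16) gives the bound on $\Delta$. ◇

## IV. Parallel Projection Methods

### A. Main Results

*Theorem 1:* Let $(\delta_n)$ be a positive sequence tending to zero. There exist two disjoint closed convex sets in $\mathbb R^8$, one of them compact, whose least-squares solution $a^*$ for equal weights is unique and for which the following hold.

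i) For every $a_0$, every $\varepsilon\in\,]0,1[$, and all relaxations in $[\varepsilon,1]$,
$$\|a_{n+1}-a^*\|\le\big(1-\lambda_n/2+o(1)\big)\|a_n-a^*\|.$$
The $o(1)$ term may depend on $a_0$ and on the relaxations.

ii) Under each of the rules O, L, and A, for almost every $a_0$,
$$\|a_n-a^*\|>\delta_n\quad\text{for all sufficiently large }n, \tag{18}$$
$$\min_{k\le n}\Delta(a_k)>\delta_n/n\quad\text{for infinitely many }n. \tag{19}$$
The same holds under rule C for almost every pair $(a_0,\lambda)$. □

*Proof:* We construct finite problems $\mathcal P_1,\mathcal P_2,\dots$, each with two flat blocks. Stage $j$ modifies one block, which we call the first, and the blocks then exchange roles. We also choose numbers $\theta_j>0$ such that

$$\text{in }\mathcal P_j,\text{ with probability}>1-2^{-j}:\qquad\|a_n\|>\theta_j\ \text{ for all }n,\quad\lim_nx_n>\theta_j. \tag{20}$$

For $\mathcal P_1$, take any two flat blocks. Proposition 6 gives (20) for small $\theta_1$. Now suppose that $\mathcal P_j$ and $\theta_j$ have been chosen, and take $\beta$ and $\gamma$ as in Propositions 7 and 8.

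*Step 1: Choosing an entry time.* By Proposition 6, we can choose $N$, and then $\eta\in\,]0,1[$, so that with probability greater than $1-2^{-j-1}$ we have $x_N=\lim_n x_n$ and

$$(15)\text{ holds},\qquad\min_{n\le N}|t_n|>\eta. \tag{21}$$

In view of (20), with probability greater than $1-2^{1-j}$,

$$(21)\text{ holds},\qquad x_N>\theta_j,\qquad\min_{n\le N}\|a_n\|>\theta_j. \tag{22}$$

Set $\theta_{j+1}=\eta$.

*Step 2: Tilting the first valley.* Give the first block a small last slope $\sigma>0$, and set $n_j=\lfloor c/\sigma\rfloor$. By Proposition 5, the probability bounds for (21) and (22) persist.

Suppose that (22) holds. For $n\le N$ we have $\Delta(a_n)\ge t_n^2/4>\eta^2/4$. For $N\le n\le n_j$, Proposition 8 gives $x_n>\theta_j/2$ and $\Delta(a_n)\ge\sigma\eta/4$. As $\sigma\to0$, we have $n_j\sigma\to c$ and $\delta_{n_j}\to0$. Hence, for small $\sigma$, with probability greater than $1-2^{1-j}$,

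$$\min_{n\le n_j}\|a_n\|>\theta_j/2,\qquad\min_{n\le n_j}\Delta(a_n)>\delta_{n_j}/n_j. \tag{23}$$

We also take $\sigma$ so small that $n_j>n_{j-1}$, where $n_0=0$, and

$$(\forall n\ge n_j)\quad\delta_n<\theta_{j+1}/2. \tag{24}$$

By Proposition 5, the probability bound for (23) holds for every problem within some distance $d_j>0$ of the present one. We require all later modifications to have total size less than $d_j$. This is possible because each of them can be made arbitrarily small.

*Step 3: Adding the next valley.* When (21) holds, Proposition 8 gives $\tilde x_n=\tilde x_N>\eta$ for all $n\ge N$. Propositions 1 and 3 give $\hat a_n\to0$. Hence there is an index $N'$ such that, with probability greater than $1-2^{-j-1}$,

$$\min_{n\le N'}\|a_n\|>\eta,\qquad\eta<\tilde x_{N'}<\tilde r,\qquad\|\hat a_{N'}\|^2<2\beta. \tag{25}$$

Append three indices to the first block, in accordance with (9) and with last slope zero. Make their lengths so small that the probability bound for (25) persists. This defines $\mathcal P_{j+1}$.

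The second block has not changed, so Proposition 7 applies with the same $\beta$. When (25) holds, $\tilde x_n$ is constant from time $N'$ on. After the blocks exchange roles, this is (20) for $j+1$.

*Step 4: Passing to the limit.* The problems $\mathcal P_j$ converge to a problem of the form (12) with two infinite blocks. By Proposition 3, its only solution is $a^*=0$.

For a given sequence of relaxations, PPM acts separately on the two blocks, and $T$ maps the last two coordinates to $(0,t/2)$. Proposition 4 thus gives $\|Ta_n\|\le(1/2+o(1))\|a_n\|$ for relaxations in $[\varepsilon,1]$. This proves i).

In the limit problem, (23) fails with probability less than $2^{1-j}$. By the Borel–Cantelli lemma, it almost surely holds for all large $j$. This proves (19). For large $j$ and $n_{j-1}\le n\le n_j$, inequalities (23) and (24) give $\|a_n\|>\theta_j/2>\delta_n$. This proves (18). ◇

The optimal step can also lose to every relaxation sequence allowed by (3).

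*Theorem 2:* Let $(\delta_n)$ be a positive sequence tending to zero. There is an inconsistent problem with three closed convex sets in $\mathbb R^8$, one of them compact, weights $(1/4,1/4,1/2)$, and a unique solution, with the following properties. PPM converges linearly from every initial point for all relaxations satisfying (3). Under rules O and L, (18) and (19) hold for almost every initial point. □

*Proof:* Apply Theorem 1 to $(2\delta_n)$ and add the set $S_3=\Xi$. This halves $\Phi$ and leaves the iterates of rules O and L unchanged. A relaxation $\lambda_n$ in the new problem acts as $\lambda_n/2$ in the old one, and (3) gives $\lambda_n/2\in[\varepsilon/2,1]$. ◇

### B. Sharpness

*1) Rates:* By Proposition 1, each of the four rules gives an error $o(1)$ and a best excess value $o(1/n)$ on every problem of the kind in Theorem 1. Inequalities (18) and (19) show that neither estimate can be improved, even under the additional assumption i).

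*2) Iteration indices:* For rule O, "infinitely many" in (19) cannot in general be replaced by "all sufficiently large." If $\sum_n\delta_n/n=+\infty$, this would contradict the summability in Proposition 1.

*3) Initial points:* For rules O and L, "almost every" cannot be replaced by "every point other than $a^*$." In finite dimensions, $\Phi$ attains its minimum on each sphere centered at $a^*$. At such a point the gradient is radial, and both rules reach the unique solution in one step.

*4) Inconsistency:* By Proposition 2 with $q=1/2$, a consistent problem satisfying i) is solved at a linear rate by all four rules, in any Hilbert space.

## V. Conclusion

The one-step optimality of overrelaxation gives no guarantee of acceleration on inconsistent convex problems. There are problems on which the unrelaxed method converges linearly from every point while the optimal step, computed with knowledge of the solution, is arbitrarily slow from almost every point. Since $\Phi$ is convex with a Lipschitz gradient, the same example separates fixed-step gradient descent from steepest descent with exact line search.

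The result is asymptotic and relies on widely separated scales, so it does not conflict with the experiments in [7]. We have not determined the smallest dimension in which it holds, nor whether a weaker separation with the same quantifiers is possible for semialgebraic sets.

## Appendix A: Proofs of Section II

*Proof of Proposition 1:* i) Rule O makes $a_{n+1}-a^*$ orthogonal to $g_n$, which gives the identity in (8). By (6), $\Delta(a_n)\le\ell_n\|g_n\|-\|g_n\|^2/2\le\ell_n^2/2$. Summing, as in the analysis of Polyak's step [13], bounds $\sum_n\Delta(a_n)$. The sequence is bounded, and its weak cluster points are in $G$ by weak lower semicontinuity.

For $b\in G$, the inequality $\langle g_n\mid a_n-b\rangle\ge0$ gives $\langle a_{n+1}-a_n\mid b-a^*\rangle\ge-\ell_n^2$. Since $\sum_n\ell_n^2<+\infty$, the bounded sequence $(\langle a_n\mid b-a^*\rangle)$ converges. Applying this to two weak cluster points $b$ and $b'$ and subtracting gives $\|b-b'\|^2=0$.

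ii) Here $\Phi$ is coercive. For rule O the assertions follow from i). For the other rules, (5) and (7) give

$$\Delta(a_{n+1})\le\Delta(a_n)-c_0\|g_n\|^2 \tag{A1}$$

with a constant $c_0>0$. Thus $(a_n)$ is bounded and $g_n\to0$, so $d(a_n,G)\to0$. Also $\Delta(a_n)\le\|g_n\|\,d(a_n,G)$. Unless $G$ is reached in finitely many steps, it follows that

$$\frac1{\Delta(a_{n+1})}-\frac1{\Delta(a_n)}\ge\frac{c_0}{d(a_n,G)^2}\to+\infty.$$

Hence $\Delta(a_n)=o(1/n)$. ◇

*Proof of Proposition 2:* Take $a^*=0$, and set $R(a)=2\Phi(a)/\|a\|^2$ for $a\ne0$. By (6),

$$\|Ta\|\ge\big(1-\sqrt{R(a)}\big)\|a\|.$$

Suppose that $R(a)<1$, and set $b=\|a\|\,Ta/\|Ta\|$. This is the point nearest to $Ta$ on the sphere of radius $\|a\|$ about $0$. As in the generalized power method [10], (5) gives

$$\Phi(b)\le\Phi(a)+\tfrac12\|b-Ta\|^2-\tfrac12\|a-Ta\|^2\le\Phi(a).$$

We have $Ta=\tau b$ with $0<\tau\le1$. Since $0\in S_i$, convexity gives $d(\tau b,S_i)\le\tau d(b,S_i)$. Hence $R(Ta)\le R(b)\le R(a)$.

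By induction, $\|T^na\|\ge(1-\sqrt{R(a)})^n\|a\|$. The hypothesis therefore gives $R\ge(1-q)^2$ on a dense set, and everywhere by continuity.

Linear convergence under rule O follows from (8). For the other rules it follows from (A1), because $\|g_n\|^2\ge\Phi(a_n)^2/\|a_n\|^2\ge(1-q)^2\Phi(a_n)/2$. ◇

*Proof of Proposition 3:* We have $d(\xi,Z_1)\ge1-\zeta$ and $d(\xi,Z_2)\ge1+\zeta$. Hence $\Psi\ge1/2$, with equality exactly when $\zeta=0$, $(z,1)\in Z_1$, and $(z,-1)\in Z_2$. This identifies the minimizers.

Now let $|\zeta|\le1/2$. Choose coefficients $\tau_{i,k}$ in (10) that represent the projection of $\xi$ onto $Z_i$, and write the two projections as $(p_1,1+h_1)$ and $(p_2,-1-h_2)$. Their vertical distances from $\xi$ lie in $[1/2,2]$. Optimality with respect to a single coefficient gives

$$\begin{aligned}\tau_{i,k}>0&\ \Rightarrow\ \langle z-p_i\mid e_k\rangle\ge\sigma_k/2,\\ \tau_{1,k}<r_k&\ \Rightarrow\ \langle z-p_1\mid e_k\rangle\le2\sigma_k.\end{aligned} \tag{A2}$$

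Multiplying the first inequality by $\tau_{i,k}$ and summing gives $\langle z-p_i\mid p_i\rangle\ge h_i/2$. Therefore

$$\|p_i\|^2+\|z-p_i\|^2+h_i\le\|z\|^2,\qquad\langle z\mid p_i\rangle\ge0. \tag{A3}$$

Together with (A2), this yields

$$\|z\|<\sigma_k/2\ \Rightarrow\ \tau_{i,j}=0\ \text{ for all }j\le k. \tag{A4}$$

In the region considered in (11), only the last index can thus be active. Both projections are projections onto segments. When $2\sigma\le x\le r$, they are the projections onto the lines containing those segments. Computing the distances gives (11). ◇

*Proof of Proposition 4:* By [7, Theorem 4] and Proposition 3, $\xi_n\to0$. After discarding finitely many terms, we may assume $|\zeta_n|\le1/2$. With $\bar p_n=(p_{1,n}+p_{2,n})/2$, we have

$$z_{n+1}=(1-\lambda_n)z_n+\lambda_n\bar p_n.$$

By (A3), the last coordinate of $T\xi_n$ is $O(\|z_n\|^2)$, and

$$(1-\lambda_n)\|z_n\|\le\|z_{n+1}\|\le\|z_n\|.$$

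It suffices to prove that $\|\bar p_n\|\le(1/2+o(1))\|z_n\|$. This is immediate if some $z_n$ vanishes, so we assume that none does.

*Step 1: Reduction to a cone.* Let $C$ be the convex cone generated by $e_0,e_1,e_2$. A nonnegative combination $v=\sum_k\tau_ke_k$ satisfies

$$\langle v\mid e_1\rangle\ge\tfrac12\sum_k\tau_k\ge\tfrac12\|v\|. \tag{A5}$$

Set $\chi_n=\prod_{j<n}(1-\lambda_j)$ and $\mu_n=\langle z_n\mid e_1\rangle$. The sequence $(\chi_n/\|z_n\|)$ is nonincreasing.

If its limit is positive, then $(\mu_n/\chi_n)$ is bounded, and by (A5) its increments are at least $\varepsilon\|\bar p_n\|/(2\chi_n)$. Hence $\|\bar p_n\|=o(\chi_n)=o(\|z_n\|)$, and we are done.

Otherwise $\chi_n=o(\|z_n\|)$. Since $z_n-\chi_nz_0\in C$, we may discard further terms and assume

$$\|z_n\|/3\le\mu_n\le\|z_n\|. \tag{A6}$$

*Step 2: Alignment at one scale.* Let $M_k$ and $N_k$ be the first indices at which $\|z_n\|<r_k$ and $\|z_n\|<100\sigma_k$, respectively. For large $k$ we have $1\le M_k\le N_k$. We claim that, for large $k$, the condition

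$$\langle z_n\mid e_k\rangle\ge\|z_n\|/5\qquad(M_k-1\le n<N_k) \tag{A7}$$

implies that $z_{N_k}$ has norm greater than $\sigma_k/2$ and makes an angle of less than $15^\circ$ with $e_k$.

For the indices in (A7), the second line of (A2) gives

$$\sum_j\tau_{1,j}\ge\min\{r_k,\|z_n\|/5-2\sigma_k\}\ge\tfrac1{10}\min\{r_k,\mu_n\}.$$

By (A5), it follows that

$$\mu_{n+1}\ge(1-\lambda_n)\mu_n+\frac{\lambda_n}{40}\min\{r_k,\mu_n\}\ge\frac1{40}\min\{r_k,\mu_n\}. \tag{A8}$$

Using (A6), we obtain $\mu_{M_k}\ge r_k/120$ and $\mu_{N_k}\ge100\sigma_k/120>\sigma_k/2$.

For $M_k\le n<N_k$, (A8) also gives $\mu_{n+1}\ge(1-39\lambda_n/40)\mu_n\ge(1-\lambda_n)^{39/40}\mu_n$. Therefore

$$\prod_{M_k\le n<N_k}(1-\lambda_n)\le(\mu_{N_k}/\mu_{M_k})^{40/39}.$$

During these steps, (A4) puts $\bar p_n$ within $2r_{k+1}$ of the ray $\mathbb R_+e_k$. Consequently,

$$\frac{d(z_{N_k},\mathbb R_+e_k)}{\|z_{N_k}\|}\le3\Big(\frac{\mu_{N_k}}{\mu_{M_k}}\Big)^{1/39}+\frac{4r_{k+1}}{\sigma_k}\le3\Big(\frac{12000\,\sigma_k}{r_k}\Big)^{1/39}+\frac{4r_{k+1}}{\sigma_k}.$$

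The right side tends to zero by (9), which proves the claim.

*Step 3: Two successive turns.* Let $k\equiv1$ be large. By (A6), condition (A7) holds. Thus $z_{N_k}$ belongs to the cone $C'=\{y\ge|x|\}$, and $N_k<M_{k+1}$.

This cone contains $e_k$ and $e_{k+1}$. By (A4), $d(\bar p_n,C')\le2r_{k+2}$ for $n\ge N_k$. By convexity, the same bound holds for $d(z_n,C')$.

Every $v\in C'$ satisfies $\langle v\mid e_{k+1}\rangle\ge\|v\|\cos75^\circ\ge\|v\|/4$. For $n<N_{k+1}$ we have $\|z_n\|\ge1000\,r_{k+2}$. Hence (A7) also holds at index $k+1$, and Step 2 gives $x_{N_{k+1}}<0$.

*Step 4: Avoiding the next valley.* We show by induction that $x_n\le2r_{k+3}$ for all $n\ge N_{k+1}$. By (A4), the indices up to $k$ are inactive at these times. If $\tau_{i,k+2}>0$, the first coordinate of $p_{i,n}$ is at most $x_n$ by (A2). Otherwise it is at most $2r_{k+3}$, because $e_{k+1}$ has a negative first coordinate. This completes the induction.

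The first coordinate of $p_{2,n}$ is nonnegative, and $2r_{k+3}<\sigma_{k+2}/2$. Hence (A2) forces $\tau_{2,k+2}=0$, so that $\|p_{2,n}\|\le2r_{k+5}$. It follows that

$$\frac{\|p_{2,n}\|}{\|z_n\|}\le\frac{r_{k+5}}{50\,\sigma_{k+4}}\qquad(N_{k+1}\le n<N_{k+4}).$$

As $k\equiv1$ increases, these intervals cover all large $n$, and the right side tends to zero. Since $\|p_{1,n}\|\le\|z_n\|$, we conclude that $\|\bar p_n\|\le(1/2+o(1))\|z_n\|$. ◇

## References

[1] H. Akaike, "On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method," *Ann. Inst. Statist. Math.*, vol. 11, pp. 1–16, 1959.

[2] H. H. Bauschke, F. Deutsch, and H. Hundal, "Characterizing arbitrarily slow convergence in the method of alternating projections," *Int. Trans. Oper. Res.*, vol. 16, pp. 413–425, 2009.

[3] H. H. Bauschke, F. Deutsch, H. Hundal, and S.-H. Park, "Accelerating the convergence of the method of alternating projections," *Trans. Amer. Math. Soc.*, vol. 355, pp. 3433–3461, 2003.

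[4] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Berlin: Springer-Verlag, 1998.

[5] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," *Math. Programming*, vol. 195, pp. 553–603, 2022.

[6] Y. Censor and M. Zaknoon, "Algorithms and convergence results of projection methods for inconsistent feasibility problems: A review," arXiv:1802.07529, 2018.

[7] P. L. Combettes, "Inconsistent signal feasibility problems: Least-squares solutions in a product space," *IEEE Trans. Signal Processing*, vol. 42, no. 11, pp. 2955–2966, Nov. 1994.

[8] R. Cominetti, V. Roshchina, and A. Williamson, "A counterexample to De Pierro's conjecture on the convergence of under-relaxed cyclic projections," arXiv:1801.03216, 2018.

[9] W. B. Gearhart and M. Koshy, "Acceleration schemes for the method of alternating projections," *J. Comput. Appl. Math.*, vol. 26, pp. 235–249, 1989.

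[10] M. Journée, Yu. Nesterov, P. Richtárik, and R. Sepulchre, "Generalized power method for sparse principal component analysis," *J. Mach. Learn. Res.*, vol. 11, pp. 517–553, 2010.

[11] Yu. Nesterov, *Introductory Lectures on Convex Optimization*. Boston: Kluwer, 2004.

[12] G. Pierra, "Decomposition through formalization in a product space," *Math. Programming*, vol. 28, pp. 96–115, 1984.

[13] B. T. Polyak, "Minimization of unsmooth functionals," *USSR Comput. Math. Math. Phys.*, vol. 9, no. 3, pp. 14–29, 1969.

[14] M. K. Tam, "Gearhart–Koshy acceleration for affine subspaces," arXiv:2007.00844, 2020.
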